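\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\dens}[1]{\langle #1\rangle}

\title{How much smoothing does the marginal Nelson-Aalen estimator need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal Nelson-Aalen estimator recovers the contact interval cumulative hazard function when who-infects-whom is not observed. Its EM algorithm degenerates unless the hazard estimate is smoothed in each iteration. This paper shows that the amount of smoothing required depends on the smoother. We consider $n$ independent households of bounded size with exactly observed transition times, bounded infectious periods, and a positive Lipschitz hazard. The bandwidth $h$ tends to zero with $nh$ at least a positive power of $n$, and the estimate is the fixed point of the algorithm near the true hazard. Apart from an $O(h^2)$ approximation error, kernel smoothing leaves a bias of order $1/(nh)$. Under histogram smoothing this term cancels, leaving a bias of order $1/(nh)^2$. We calculate both constants and show that they do not vanish in general. Where they are nonzero and $h=o(n^{-1/4})$, the kernel estimate is efficient if and only if $h\gg n^{-1/2}$, and the histogram estimate is efficient if and only if $h\gg n^{-3/4}$. In the same setting, a jackknife removes both thresholds, and the usual variance formula is too small in the limit.
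\end{abstract}

\section{Introduction}
\label{sec:intro}

Household studies are a major source of evidence on how infectiousness changes over the course of an infection. They can tell us when a person was infected, but they rarely tell us by whom. Kenah (2011) proposed analyzing such data through the \emph{contact interval}, the time that a newly infectious person takes to make a contact capable of infecting a given other person. If infectors are known, its cumulative hazard function $\Lambda$ can be estimated by the Nelson-Aalen estimator. For unknown infectors, Kenah (2013) introduced the \emph{marginal Nelson-Aalen estimator}. As in Wallinga and Teunis (2004), each infection is shared among its possible infectors. The shares are proportional to a current hazard estimate, the resulting fractional counts give a new estimate of $\Lambda$, and the process is repeated.

This estimator needs a tuning parameter that the ordinary Nelson-Aalen estimator does not. Kenah (2013) observed that, if the raw increments are used as the hazard, the algorithm assigns every infection to the possible infector who has been infectious longest. He therefore smoothed the increments in each iteration, which makes the procedure a smoothed EM algorithm in the sense of Silverman et al.\ (1990). He found little practical difference between smoothers and left the theory of this step open. Since the only purpose of smoothing is to stop an infection from reinforcing its own attribution, it is natural to ask how little of it is enough.

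Existing theory suggests that the bandwidth $h$ must be much larger than $n^{-1/2}$. Smooth functionals of kernel estimates typically have two biases of order $1/(nh)$, one from the reuse of observations and one from nonlinearity (Cattaneo and Jansson, 2018). Similarly, a plug-in estimator with $d$ parameters typically requires $d=o(n^{1/2})$ (Portnoy, 1988). For a general class of estimating equations, Lin et al.\ (2024) identify the leading bias and remove it with a jackknife when $d=o(n^{2/3})$, up to logarithmic factors. Duverger and Rousseau (2026) develop efficiency theory for Bayesian inference in Hawkes processes, whose likelihood has the same additive form as ours. We know of no result giving the bandwidths for which the marginal Nelson-Aalen estimator is valid.

This paper answers the question for independent households, under the assumptions in Section~\ref{sec:model} and for $h\geq n^{\gamma-1}$ with any $\gamma>0$. For kernel smoothing, the threshold is indeed $n^{-1/2}$. For histogram smoothing, the two biases cancel and the threshold is $n^{-3/4}$. Both thresholds are exact wherever an explicit constant is nonzero. Thus, a kernel needs many more than $n^{1/2}$ infections per bandwidth, while a histogram needs only many more than $n^{1/4}$ per bin. The cancellation has a classical counterpart in fixed dimension, where generalized linear models with the identity link have no first-order bias (Cordeiro and McCullagh, 1991). Here the number of bins can be nearly $n$, and the bins cannot be treated separately because one infection can contribute to several of them. Locating the threshold takes a fourth-order calculation for the whole coupled system.

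The rest of Section~\ref{sec:intro} describes the model and the estimator. Section~\ref{sec:methods} states and proves the main expansion. Section~\ref{sec:consequences} shows that the bias constants do not vanish in general, removes the bias with a jackknife, and corrects the variance estimate. Section~\ref{sec:discussion} discusses limitations. Appendices~\ref{app:info} and~\ref{app:trees} prove three technical lemmas.

\subsection{Household SEIR model and observed data}
\label{sec:model}

We observe $n$ independent and identically distributed households of bounded size. In each, person $1$ is infected at time $0$ and all other infections arise within the household. A person $i$ infected at time $t_i$ is infectious during $(t_i+\varepsilon_i,\,t_i+\varepsilon_i+\iota_i]$, where $\varepsilon_i\geq0$ is the latent period and $\iota_i$ is the infectious period. We set $t_i=\infty$ if $i$ escapes infection. Let $C_{ij}$ indicate whether $i$ can contact $j$. The household size and the $C_{ij}$, $\varepsilon_i$, and $\iota_i$ form the \emph{design}, whose joint distribution does not involve $\Lambda$.

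Given the design, the contact intervals $\tau_{ij}$ are independent with hazard function $\lambda=\Lambda'$. If $C_{ij}=1$ and $\tau_{ij}\leq\iota_i$, then $i$ contacts $j$ at time $t_i+\varepsilon_i+\tau_{ij}$, infecting $j$ if $j$ is still susceptible. We make two assumptions:
\begin{itemize}
\item[(A1)] $\lambda$ is positive and Lipschitz on $[0,1]$.
\item[(A2)] Infectious periods lie in $(0,1]$ and have no atoms in $(0,1)$. With positive probability, $\iota_1=1$ and $C_{1j}=1$ for some $j$.
\end{itemize}
The second assumption keeps the risk set from vanishing, and it allows a constant infectious period. Each household is followed until its outbreak ends. We observe all times of infection, onset of infectiousness, and removal, as well as $C_{ij}$ for each infected $i$.

The possible infectors of an infected person $j\neq1$ are those $i$ with $C_{ij}=1$ and $0<t_j-t_i-\varepsilon_i\leq\iota_i$. We call the numbers $t_j-t_i-\varepsilon_i$ the \emph{candidate intervals} of $j$, and we call their ordered list the \emph{record} of $j$. For a record $e$ and a function $u$ on $[0,1]$, write
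\[
u[e]=\sum_{\tau\in e}u(\tau),\qquad L=L(e)=\lambda[e].
\]
Let $\xi$ be the counting measure of the records in a household. For $\tau\in(0,1]$, let $Y(\tau)$ be its number of pairs at risk at infectiousness age $\tau$, which are the pairs $ij$ with $C_{ij}=1$, $t_i<\infty$, and $\tau\leq\iota_i\wedge(t_j-t_i-\varepsilon_i)$. Set $Y(0)=Y(0^+)$. Let $Q_n$ and $y_n$ be the averages of $\xi$ and $Y$ over the $n$ households, and let $Q=\E\xi$ and $y=\E Y$.

We write $\nu(a)$ for the integral of $a(e)$ with respect to a measure $\nu$ on records. Integrals over ages are taken on $[0,1]$, and $\|\cdot\|$ is the supremum norm or its operator norm. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $h$. ``With high probability'' means with probability tending to one.

\subsection{The marginal Nelson-Aalen estimator and its smoothing step}

Given a positive trial hazard $\theta$, the candidate interval $\tau\in e$ receives the share $\theta(\tau)/\theta[e]$ of its infection. These shares define a measure $N(\theta,\nu)$ on $[0,1]$ by
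\begin{equation}
\int u\dif N(\theta,\nu)=\nu\Big(\frac{(u\theta)[e]}{\theta[e]}\Big).
\label{eq:N}
\end{equation}
The marginal Nelson-Aalen estimate given $\theta$ is $\widetilde\Lambda(t|\theta)=\int_0^t y_n^{-1}\dif N(\theta,Q_n)$.

A smoother is a kernel $S(\tau,\sigma)$ that acts on functions and measures by integration over $\sigma$. We consider two types:
\begin{itemize}
\item \emph{Histogram.} Divide $[0,1]$ into $1/h$ equal bins. Let $S(\tau,\sigma)=1/h$ if $\tau$ and $\sigma$ are in the same bin, and let it be zero otherwise.
\item \emph{Kernel.} Let $K$ be a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$ and is largest at zero. With reflection at the endpoints,
\[
S(\tau,\sigma)=\frac1h\Big\{K\Big(\frac{\tau-\sigma}h\Big)+K\Big(\frac{\tau+\sigma}h\Big)+K\Big(\frac{2-\tau-\sigma}h\Big)\Big\}.
\]
\end{itemize}
In both cases, $S$ is symmetric, integrates to one in each argument, lies between $0$ and $C/h$, and vanishes when $|\tau-\sigma|>h$. Smoothing the increments of $\widetilde\Lambda(\cdot|\theta)$ with the risk set as a weight gives the iteration
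\begin{equation}
\theta\ \longmapsto\ \frac{SN(\theta,Q_n)}{Sy_n}.
\label{eq:iteration}
\end{equation}
If $\widetilde\lambda$ is its limit, the marginal Nelson-Aalen estimate is $\widetilde\Lambda(t)=\widetilde\Lambda(t|\widetilde\lambda)$.

\section{Methods}
\label{sec:methods}

In this section, we first calculate the information in the data and state the main theorem. We then show that iteration~\eqref{eq:iteration} converges, expand its limit in powers of the sampling error, and calculate the means of the leading terms for each smoother. Throughout, $t\in(0,1]$ is fixed.

\subsection{Information when who-infects-whom is not observed}

For a bounded function $a$ on records, define the density $\dens a$ on $[0,1]$ by $\int u\dens a=Q(a\,u[e])$ for all bounded $u$. Its existence is part of the following lemma, which is proved in Appendix~\ref{app:info}.

\begin{lemma}
\label{lem:info}
Assume (A1) and (A2).
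\begin{enumerate}
\item[(a)] Each candidate interval has a bounded density, and any two distinct candidate intervals in a household have a bounded joint density. (These are sub-probability densities.)
\item[(b)] The function $y$ is continuous, positive, and strictly decreasing on $[0,1]$, and $\dens{1/L}=y$.
\item[(c)] The operator $\Info u=\dens{u[e]/L^2}$ has the form $Du+Ju$, where $D=\dens{L^{-2}}$ and $J$ is an integral operator with a bounded kernel. The function $p=\lambda D/y$ lies in $[c,1]$, and
\begin{equation}
c\int u^2\,\frac y\lambda\ \leq\ \int u\,\Info u\ \leq\ \int u^2\,\frac y\lambda .
\label{eq:coercive}
\end{equation}
\item[(d)] The functions $D$ and $\phi=\Info^{-1}\ind_{[0,t]}$ have versions of bounded variation.
\end{enumerate}
\end{lemma}

Duverger and Rousseau (2026) use a decomposition similar to (c) for Hawkes processes. Here, $p(\tau)$ is the average share given to a true infector whose contact interval is $\tau$.

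The log likelihood of a household is $\xi(\ln L)-\int\lambda Y$ plus a term free of $\lambda$. The score in the direction $u$ is $\xi(u[e]/L)-\int uY$. This is a stochastic integral with respect to the infection martingales, so the scores for $u$ and $u'$ have covariance $\int u\,\Info u'$. The score
\[
U=\xi(\phi[e]/L)-\int\phi Y
\]
therefore has covariance $\int_0^tu$ with the score for $u$. This makes it the efficient influence function for $\Lambda(t)$ (van der Vaart, 1998, Chapter 25), and its variance is $\sigma^2(t)=\int_0^t\phi$. Let $\bar U_n$ be the average of $U$ over households. An estimate of $\Lambda(t)$ is \emph{efficient} if it equals $\Lambda(t)+\bar U_n+o_p(n^{-1/2})$.

\subsection{Bias and bandwidth thresholds}

The bias constants involve two kinds of averages. The first is over the possible infectors in a record $e$, with probabilities $\lambda(\tau)/L$. We write $\bar u(e)=(u\lambda)[e]/L$ for this mean, and $\Var_e$ and $\Cov_e$ for the corresponding variance and covariance. The second is over the records that contain a given age $\tau$. We write $\E_\tau a=\dens{a/L^2}(\tau)/D(\tau)$ for this mean and $\Cov_\tau$ for the corresponding covariance.

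Let $\psi=\phi/\lambda$ and $V=1/D$. Let $K_m$ be the $m$-fold convolution of $K$, and let
\begin{equation}
\kappa(p)=\sum_{m\geq0}(m+1)(1-p)^m\{K_{m+1}(0)-K_{m+2}(0)\}.
\label{eq:kappa}
\end{equation}
The constants, which depend on $t$ through $\psi$, are
\begin{align}
b_1(t)&=Q\Big(\frac1L\,\Cov_e\Big(\psi,\ \frac{\kappa(p)}y\Big)\Big),\label{eq:b1}\\
b_2(t)&=-\int_0^1\Cov_\tau\Big(\bar\psi,\ \frac{V[e]}{L^2}-\frac{V(\tau)\,\E_\tau(1/L)}{L}\Big)\dif\tau.\label{eq:b2}
\end{align}

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2). Let $h\to0$ with $nh\geq n^\gamma$ for some $\gamma>0$.
\begin{enumerate}
\item[(a)] There is a fixed supremum-norm ball around $\lambda$ such that, with high probability, iteration~\eqref{eq:iteration} has exactly one fixed point $\widetilde\lambda$ in the ball and converges to it from every point of the ball. Also, $\|\widetilde\lambda-\lambda\|=o_p(1)$. For the histogram, with high probability, the iteration converges to $\widetilde\lambda$ from every positive starting function.
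\item[(b)] The corresponding marginal Nelson-Aalen estimate satisfies
\[
\widetilde\Lambda(t)-\Lambda(t)=\bar U_n+O(h^2)+o_p(n^{-1/2})+
\begin{cases}
\dfrac{b_1(t)+o(1)}{nh}&\text{for the kernel,}\\[10pt]
\dfrac{b_2(t)+o(1)}{(nh)^2}&\text{for the histogram,}
\end{cases}
\]
where the $O(h^2)$ and $o(1)$ terms are not random.
\end{enumerate}
\end{theorem}

Multiplying by $\sqrt n$ gives the thresholds.

\begin{corollary}
\label{cor:thresholds}
Suppose in addition that $h=o(n^{-1/4})$. The kernel estimate is efficient if $n^{1/2}h\to\infty$, and this condition is necessary when $b_1(t)\neq0$. The histogram estimate is efficient if $n^{3/4}h\to\infty$, and this condition is necessary when $b_2(t)\neq0$.
\end{corollary}

The rest of this section proves Theorem~\ref{thm:main}. We write $Z=Q_n-Q$ and $\zeta=1/(nh)$, and we fix an integer $r\geq\max(4,3/\gamma)$, so that $\zeta^{r/3}\leq1/n$.

\subsection{Diagrams and tree integrals}

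The terms of our expansion are indexed by trees, and their moments are sums over partitions. This bookkeeping is standard (Peccati and Taqqu, 2011). What we need is the power of $h$ in each term.

Call a kernel on $[0,1]^2$ \emph{admissible} if its absolute value is at most $C/h$ and has integral at most $C$ in each argument. A \emph{diagram} is a finite connected graph, with loops and multiple edges allowed. Each vertex carries a bounded number of variables in $[0,1]$ and a measure under which each of them has a bounded density. Each edge carries an admissible kernel evaluated at one variable from each endpoint. The \emph{value} of the diagram is the integral of the absolute product of the kernels with respect to the product of the measures. Its \emph{cycle rank} is the number of edges outside a spanning tree.

\begin{lemma}
\label{lem:diagram}
Consider a diagram with cycle rank $\ell$.
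\begin{enumerate}
\item[(a)] Its value is at most $Ch^{-\ell}$. This remains true if one vertex carries a fixed age instead of a measure. If instead a factor $|u|$ is attached to one variable, the bound is $C\|u\|_{L^1}h^{-\ell}$.
\item[(b)] Suppose the variables of one vertex fall into two groups, and any two variables from different groups have a bounded joint density. If the graph stays connected when the vertex is split into these groups, the value is at most $Ch^{1-\ell}$.
\end{enumerate}
\end{lemma}

A \emph{tree integral} is built from a finite tree. Each vertex carries a record and a bounded nonrandom weight function of that record. Each edge carries a nonrandom admissible kernel, evaluated at a specified interval from each of its two records. We multiply the weights and kernels and integrate each record with respect to either $Q$ or $Z$. The \emph{degree} is the number of $Z$-vertices. A \emph{rooted} tree integral $T(\tau)$ has one additional vertex, which carries the fixed age $\tau$.

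Let $\E^*$ denote expectation calculated as if $nQ_n$ were a Poisson process with mean measure $nQ$. For a tree integral $T$ of degree $k$, $\E^*T$ is a sum over the partitions of the $Z$-vertices into blocks of size at least two. A partition with $b$ blocks contributes $n^{b-k}$ times the integral in which the vertices of each block share one record, integrated with respect to $Q$. By Lemma~\ref{lem:diagram}(a), this contribution is $O(\zeta^{k-b})$.

\begin{lemma}
\label{lem:tree}
Let $T$ be a tree integral, and $T(\tau)$ a rooted tree integral, of degree $k\geq1$.
\begin{enumerate}
\item[(a)] $\E\,T(\tau)^{2q}\leq C_q\zeta^{kq}$ for each positive integer $q$, uniformly in $\tau$.
\item[(b)] $\Var\,T\leq C\zeta^{k-1}/n$.
\item[(c)] $\E T=\sum_{k/2\leq m<k}c_m\zeta^m$, where the $c_m$ are bounded and depend on $n$ only through the kernels, weights, and $h$. If one weight is bounded by $C|u|[e]$, then $|c_m|\leq C\|u\|_{L^1}$.
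\item[(d)] $\E T=\E^*T+O(1/n)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:trees}. Every kernel used below is either constant on products of bins or Lipschitz with constant $Ch^{-2}$, and $Z$ has bounded total mass. Part (a) with large $q$, Markov's inequality, and a grid of polynomial size therefore give
\begin{equation}
\sup_\tau|T(\tau)|=o_p(\zeta^{k/3}).
\label{eq:sup}
\end{equation}
Taking $k=1$ and the kernel $S$ shows that, with high probability,
\begin{equation}
\sup_\tau\ (Q+Q_n)\big(S(\tau,\cdot)[e]\big)\leq C.
\label{eq:mass}
\end{equation}

\subsection{Convergence of the algorithm}
\label{sec:convergence}

We use the following form of the contraction principle. Suppose a map $\Phi$ has its first two derivatives bounded by $C$ on a ball of fixed radius around $\theta_*$, and $\|\Phi'(\theta_*)^m\|\leq1/2$ for a fixed $m$. In the equivalent norm $\sum_{j<m}2^{j/m}\|\Phi'(\theta_*)^j\delta\|$, the operator $\Phi'(\theta_*)$ has norm at most $2^{-1/m}$. If $\|\Phi(\theta_*)-\theta_*\|$ is small enough, $\Phi$ is therefore a contraction of a smaller ball of fixed radius. It has a unique fixed point $\theta_\infty$ there, which attracts the whole ball, and on this ball
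\begin{equation}
\|\theta-\theta_\infty\|\leq C\|\Phi(\theta)-\theta\|.
\label{eq:residual}
\end{equation}

\subsubsection{The population iteration}

Let $Pu=Su/Sy$ and $\Phi(\theta)=PN(\theta,Q)$. The measure $N(\theta,Q)$ has density $\theta\dens{1/\theta[e]}$, whose derivative in the direction $\delta$ is
\[
M_\theta\delta=\delta\dens{1/\theta[e]}-\theta\,\Info_\theta\delta .
\]
Here $\Info_\theta=D_\theta+J_\theta$ is defined like $\Info$, with $\theta[e]$ in place of $L$. The derivative of $\Phi$ is $B_\theta=PM_\theta$. Its local part is $A_\theta\delta=P(a_\theta\delta)$, where $a_\theta=\dens{1/\theta[e]}-\theta D_\theta$. At the true hazard, $M_\lambda\delta=y\delta-\lambda\Info\delta$ and $a_\lambda=(1-p)y$.

\begin{lemma}
\label{lem:population}
For small $h$, $\Phi$ has a fixed point $\theta_0$ with $\|\theta_0-\lambda\|\leq Ch$. Write $M$, $A$, and $B$ for the operators at $\theta_0$. There is a $\rho<1$ such that $\|A\|\leq\rho$ and $\|B^m\|\leq C\rho^m$. The kernels of $B^mP$ and $G=(I-B)^{-1}P$ are admissible, and
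\begin{equation}
G(\tau,\sigma)=\sum_{m\geq0}(A^mP)(\tau,\sigma)+O(1)
\label{eq:local}
\end{equation}
uniformly on $[0,1]^2$.
\end{lemma}

\begin{proof}
The averaging operator $W\delta=P(y\delta)$ has $\|W\|=1$. By Jensen's inequality and the continuity of $y$ and $\lambda$, its norms in $L^1(y/\lambda)$ and $L^2(y/\lambda)$ are $1+o(1)$. We have $A_\lambda\delta=W((1-p)\delta)$ and $B_\lambda=W(I-(\lambda/y)\Info)$. By equation~\eqref{eq:coercive}, $I-(\lambda/y)\Info$ is self-adjoint in $L^2(y/\lambda)$ with norm at most $1-c$. Replacing $\lambda$ by $\theta$ changes $A_\lambda$ and $B_\lambda$ by $O(\|\theta-\lambda\|)$ in all three norms. Hence there is a $\rho<1$ such that, for small $h$ and $\theta$ in a fixed ball around $\lambda$, the norm of $A_\theta$ is at most $\rho$ in the supremum norm and in $L^1(y/\lambda)$, and the norm of $B_\theta$ is at most $\rho$ in $L^2(y/\lambda)$.

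The difference $B_\theta-A_\theta=-P\theta J_\theta$ has a bounded kernel, so it is bounded from $L^1$ to the supremum norm. Dropping the subscript,
\[
B^m-A^m=\sum_{i<m}A^i(B-A)B^{m-1-i}=\sum_{i<m}B^i(B-A)A^{m-1-i}.
\]
The first sum gives $\|B^m\|\leq C(m+1)\rho^m$. The second then bounds the norm of $B^m-A^m$ from $L^1$ to the supremum norm by $Cm^2\rho^m$. Increasing $\rho$ absorbs the powers of $m$.

Since $\Phi(\lambda)-\lambda=S(\lambda y)/Sy-\lambda=O(h)$, the contraction principle gives $\theta_0$. Applying the operator bounds to $P(\cdot,\sigma)$, which has supremum $O(1/h)$ and integral $O(1)$, gives equation~\eqref{eq:local}, the bound $C/h$ on the kernels, and the bound on their integrals over $\tau$. Their integrals over $\sigma$ are bounded by $\|B^mP\|$ and $\|G\|$.
\end{proof}

\subsubsection{The sample iteration}

Let $\Phi_n(\theta)=PN(\theta,Q_n)$, so iteration~\eqref{eq:iteration} is $(Sy/Sy_n)\Phi_n$. By equation~\eqref{eq:mass}, the first two derivatives of $\Phi_n$ are bounded near $\lambda$ with high probability. Its derivative at $\theta_0$ is $B_n=B+P\dot Z$, where $\dot Z\delta$ is the derivative of $N(\theta,Z)$ at $\theta_0$ in the direction $\delta$. The measure $\dot Z\delta$ has total mass at most $C\|\delta\|$, and $\|P\dot Z\|\leq C$ with high probability. For small bandwidths, $\|P\dot Z\|$ need not tend to zero. We show instead that products containing many factors $P\dot Z$ are small.

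Expand $B_n^m$ into products of $B$ and $P\dot Z$. By Lemma~\ref{lem:population}, the products with at most $r$ factors $P\dot Z$ have total norm at most $Cm^r\rho^m$. Fix $m$ so that this is less than $1/4$. Every other product begins with $F\dot Z$, where
\[
F=B^{m_0}P\dot Z\,B^{m_1}P\dot Z\cdots\dot Z\,B^{m_r}P
\]
contains $r$ factors $\dot Z$. For fixed $\sigma$, $hF(\tau,\sigma)$ is a sum of rooted tree integrals of degree $r$, in which $h$ times the last kernel serves as a weight. The argument for equation~\eqref{eq:sup}, with a grid in both $\tau$ and $\sigma$, gives $\sup|F|=o_p(h^{-1}\zeta^{r/3})=o_p(1)$. Thus $\|F\dot Z\|=o_p(1)$, and $\|B_n^m\|\leq1/3$ with high probability.

By equation~\eqref{eq:sup}, $\Phi_n(\theta_0)-\theta_0=PN(\theta_0,Z)$ has norm $o_p(1)$. Each $Y$ is a bounded sum of indicators of intervals, so $\sqrt n(y_n-y)$ is asymptotically tight in the supremum norm by Donsker's theorem. In particular, $\|Sy/Sy_n-1\|=o_p(1)$. The contraction principle now applies to both $\Phi_n$ and $(Sy/Sy_n)\Phi_n$. It gives fixed points $\theta^\circ$ and $\widetilde\lambda$, respectively, both within $o_p(1)$ of $\lambda$.

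For the histogram, iteration~\eqref{eq:iteration} is the EM algorithm of Vardi et al.\ (1985) for the log likelihood $Q_n(\ln\theta[e])-\int\theta y_n$ on step functions. Records of length one have a density bounded below (Appendix~\ref{app:info}), so with high probability every bin contains one. The log likelihood is then strictly concave, and its upper level sets are compact subsets of the positive orthant. By Jensen's inequality, each step increases it unless the current value is a fixed point, and a positive fixed point is a stationary point. The iteration therefore converges to the unique maximizer, which is $\widetilde\lambda$. This proves Theorem~\ref{thm:main}(a).

\subsection{Expansion of the estimate}
\label{sec:expansion}

Let $g=\ind_{[0,t]}/y$ and $L_0=\theta_0[e]$. We first expand $\Lambda^\circ=\int g\dif N(\theta^\circ,Q_n)$, which is the estimate with $y$ in place of $y_n$.

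Solve $\theta=PN(\theta,Q+sZ)$ as a formal power series $\theta=\sum_{k\geq0}s^k\theta_k$. For $k\geq1$, the coefficient of $s^k$ in $N(\theta,Q+sZ)$ is $M\theta_k+R_k$, where $R_1=N(\theta_0,Z)$ and the measure $R_k$ involves only $\theta_0,\ldots,\theta_{k-1}$. Hence $\theta_k=GR_k$. The Taylor coefficients of $\theta(\tau)/\theta[e]$ at $\theta_0$ are bounded functions of $e$. By induction, $\theta_k$ is a finite sum of rooted tree integrals of degree $k$, so $\|\theta_k\|\leq\zeta^{k/3}$ with high probability.

Let $\theta^{(r)}=\theta_0+\cdots+\theta_r$. Taylor's theorem, applied within each record, gives
\[
N(\theta^{(r)},Q_n)=N(\theta_0,Q)+\sum_{k=1}^r(M\theta_k+R_k)+\text{remainder},
\]
where the remainder is dominated by $C\zeta^{r/3}N(\theta_0,Q+Q_n)$. Applying $P$ and using equation~\eqref{eq:mass} gives $\|\Phi_n(\theta^{(r)})-\theta^{(r)}\|=O_p(1/n)$. By equation~\eqref{eq:residual}, $\|\theta^\circ-\theta^{(r)}\|=O_p(1/n)$. Therefore,
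\begin{equation}
\Lambda^\circ=\int g\dif N(\theta_0,Q)+\sum_{k=1}^rT_k+O_p(1/n),\qquad T_k=\int\psi_h\dif R_k,
\label{eq:series}
\end{equation}
where $\psi_h(\sigma)=g(\sigma)+\int g\,MG(\cdot,\sigma)$. This function is bounded because $G$ is admissible, so $T_k$ is a finite sum of tree integrals of degree $k$.

\subsubsection{The constant and linear terms}

If $u$ has bounded variation, then
\begin{equation}
\|Su-u\|_{L^1}\leq\iint S(\tau,\sigma)|u(\tau)-u(\sigma)|\dif\sigma\dif\tau=O(h).
\label{eq:BV}
\end{equation}
This applies to $y$, $\psi$, and $\chi=\psi-g$. For bounded $\delta$, we have $\int\psi M_\lambda\delta=\int\psi y\delta-\int_0^t\delta=\int\chi y\delta$, so $\int gM_\lambda\delta=\int\chi(y\delta-M_\lambda\delta)$. Since $(Sy)(I-B)\delta=\delta Sy-SM\delta$ and $\|M-M_\lambda\|=O(h)$, equation~\eqref{eq:BV} and the symmetry of $S$ give
\begin{equation}
\int gM\delta=\int\chi\,(Sy)(I-B)\delta+O(h\|\delta\|).
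\label{eq:dual}
\end{equation}

First take $\delta=Gu$ for a bounded $u$, so that $(Sy)(I-B)\delta=Su$. Equation~\eqref{eq:dual} shows that $\|\psi_h-g-S\chi\|_{L^1}=O(h)$, so
\begin{equation}
\|\psi_h-\psi\|_{L^1}=O(h).
\label{eq:psih}
\end{equation}
By Chebyshev's inequality, $T_1=Z(\phi[e]/L)+o_p(n^{-1/2})$.

Next take $\delta=\theta_0-\lambda$, so that $(I-B)\delta=\Phi(\lambda)-\lambda+O(h^2)$. Since $\int g\dif N(\lambda,Q)=\Lambda(t)$,
\begin{align*}
\int g\dif N(\theta_0,Q)-\Lambda(t)&=\int gM\delta+O(h^2)=\int\chi\{S(\lambda y)-\lambda Sy\}+O(h^2)\\
&=\frac12\iint S(\tau,\sigma)\{\lambda(\sigma)-\lambda(\tau)\}\{\chi(\tau)y(\sigma)-\chi(\sigma)y(\tau)\}\dif\sigma\dif\tau+O(h^2).
\end{align*}
This is $O(h^2)$ by (A1) and equation~\eqref{eq:BV}.

\subsubsection{The random risk set}

Let $\eta=y_n-y$. With probability arbitrarily close to one for large $n$, $\sqrt n\,\eta$ lies within any given distance of a fixed finite set of bounded functions. Hence, if random linear maps have norm $O_p(1)$ and send each fixed bounded function to $o_p(1)$, they send $\eta$ to $o_p(n^{-1/2})$.

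The fixed point equation for $\widetilde\lambda$ is $\Phi_n(\widetilde\lambda)-\widetilde\lambda=\widetilde\lambda P\eta$. By equation~\eqref{eq:residual}, $\|\widetilde\lambda-\theta^\circ\|=O_p(n^{-1/2})$, and linearization gives
\[
(I-B_n)(\widetilde\lambda-\theta^\circ)=-\lambda P\eta+o_p(n^{-1/2}).
\]
Let $\delta=-(I-B)^{-1}(\lambda P\eta)$. The preceding observation and equation~\eqref{eq:sup} give $\|P\dot Z\delta\|=o_p(n^{-1/2})$. Since $\|(I-B_n)^{-1}\|=O_p(1)$, we get $\widetilde\lambda-\theta^\circ=\delta+o_p(n^{-1/2})$.

Now linearize $\widetilde\Lambda(t)=\int g\,(y/y_n)\dif N(\widetilde\lambda,Q_n)$, and use the same observation to replace $Q_n$ by $Q$ in the terms that are linear in $\eta$. By equations~\eqref{eq:BV} and~\eqref{eq:dual},
\[
\widetilde\Lambda(t)-\Lambda^\circ=\int gM\delta-\int g\lambda\eta+o_p(n^{-1/2})=-\int(\chi+g)\lambda\eta+o_p(n^{-1/2}).
\]
We have $(\chi+g)\lambda=\phi$ and $Z(\phi[e]/L)-\int\phi\eta=\bar U_n$. For $k\geq2$, Lemma~\ref{lem:tree}(b) gives $\Var\,T_k=o(1/n)$. Combining these results,
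\begin{equation}
\widetilde\Lambda(t)-\Lambda(t)=\bar U_n+\sum_{k=2}^r\E T_k+O(h^2)+o_p(n^{-1/2}).
\label{eq:master}
\end{equation}
By Lemma~\ref{lem:tree}(c), $\E T_k=O(\zeta^{\lceil k/2\rceil})$. It remains to calculate $\E T_2$ for the kernel and $\E(T_2+T_3+T_4)$ for the histogram. Since $1/n=h\zeta$ is both $o(\zeta)$ and $o(n^{-1/2})$, Lemma~\ref{lem:tree}(d) allows us to use $\E^*$.

\subsection{Bias under kernel smoothing}
\label{sec:kernel}

For $\tau\in e$, let $\omega(\tau,e)=\psi_h(\tau)-(\psi_h\theta_0)[e]/L_0$. Changing $\theta_0$ to $\theta_0+\delta$ changes $(\psi_h\theta)[e]/\theta[e]$ by exactly $\sum_{\tau\in e}\omega(\tau,e)\delta(\tau)/(L_0+\delta[e])$. Thus
\[
T_2=Z\Big(\sum_{\tau\in e}\frac{\omega(\tau,e)\theta_1(\tau)}{L_0}\Big)-Q\Big(\sum_{\tau\in e}\frac{\omega(\tau,e)\theta_1(\tau)\theta_1[e]}{L_0^2}\Big),\qquad
\theta_1(\tau)=Z\Big(\sum_{\sigma\in e}\frac{G(\tau,\sigma)\theta_0(\sigma)}{L_0}\Big).
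\]
Under $\E^*$, the first term of $T_2$ gives one record with a loop, and the second gives two records joined by a double edge. By Lemmas~\ref{lem:info}(a) and~\ref{lem:diagram}(b), the terms in which the edges use two different intervals of one record contribute $O(1/n)$. The others give
\begin{equation}
\E^*T_2=\frac1n\,Q\Big(\sum_{\tau\in e}\frac{\omega(\tau,e)}{L_0^2}\Big\{\theta_0(\tau)G(\tau,\tau)-\int G(\tau,\sigma)^2(\theta_0^2D_{\theta_0})(\sigma)\dif\sigma\Big\}\Big)+O(1/n).
\label{eq:T2}
\end{equation}
The first term in braces is the effect of an infection on its own shares. The second comes from the variance of the hazard estimate and the curvature of the shares.

Let $\tau\in(0,1)$ be a continuity point of $p$, which excludes only countably many points. Within $O(h)$ of $\tau$, $Sy$ tends uniformly to $y(\tau)$ and $a_{\theta_0}$ tends uniformly to $(1-p(\tau))y(\tau)$. For each $m$ and $x$, it follows that
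\[
h\,(A^mP)(\tau,\tau+hx)\longrightarrow(1-p(\tau))^mK_{m+1}(x)/y(\tau).
\]
The supremum and the integral of the left side over $x$ are at most $C\rho^m$, so we can sum over $m$. By equation~\eqref{eq:local} and $\lambda^2D=\lambda py$, $h$ times the expression in braces is bounded and converges to
\[
\frac\lambda y\Big\{\sum_{m\geq0}(1-p)^mK_{m+1}(0)-p\sum_{m\geq0}(m+1)(1-p)^mK_{m+2}(0)\Big\}=\frac{\lambda\,\kappa(p)}y,
\]
evaluated at $\tau$. The equality follows by writing $p=1-(1-p)$ and collecting powers of $1-p$. Equation~\eqref{eq:psih} and dominated convergence give $nh\,\E^*T_2\to b_1(t)$. This proves Theorem~\ref{thm:main}(b) for the kernel.

\subsection{Bias under histogram smoothing}
\label{sec:histogram}

For the histogram, all $\theta_k$ are step functions on the bins, and the fixed point equation for $\theta_0$ is $S\dens{1/L_0}=Sy$. For a step function $\delta$, this implies $(Sy)(I-B)\delta=\theta_0S\Info_{\theta_0}\delta$ and $(Sy)(I-A)\delta=\theta_0(SD_{\theta_0})\delta$. The first identity shows that, for each measure $R$ and step function $u$,
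\begin{equation}
Q\Big(\frac{(u\theta_0)[e]}{L_0}\cdot\frac{(GR)[e]}{L_0}\Big)=\int u\dif R.
\label{eq:reproduce}
\end{equation}
The second identity and equation~\eqref{eq:local} show that
\begin{equation}
G(\tau,\sigma)\theta_0(\sigma)=S(\tau,\sigma)/SD_{\theta_0}(\tau)+O(1).
\label{eq:Ghist}
\end{equation}

Let $H\subset L^2(Q)$ be the space of functions $u[e]/L_0$ with $u$ a step function. Taking $R=N(\theta_0,\nu)$ with $\nu$ a unit point mass in equation~\eqref{eq:reproduce} shows that the orthogonal projection onto $H$ has the kernel
\[
\Gamma(e,e')=\sum_{\tau\in e}\sum_{\sigma\in e'}\frac{G(\tau,\sigma)\theta_0(\sigma)}{L_0(e)L_0(e')}.
\]
Write $\Gamma\nu=\int\Gamma(\cdot,e')\,\nu(\mathrm de')$, so $Q(f\,\Gamma\nu)=\nu(f)$ for all $f\in H$. From now on, let $f=(\theta_0S\psi)[e]/L_0$ and $w_k=\theta_k[e]/L_0$. By equation~\eqref{eq:reproduce}, $\int S\psi\dif R_k=Q(fw_k)$. Since $\|\psi_h-S\psi\|_{L^1}=O(h)$, parts (c) and (d) of Lemma~\ref{lem:tree} give
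\begin{equation}
\E T_k=\E^*Q(fw_k)+O(1/n),\qquad k\geq2.
\label{eq:Tk}
\end{equation}

\subsubsection{The terms of degree two, three, and four}

In terms of the formal sum $w=w_1+w_2+\cdots$, the fixed point equation is $\Gamma\{(Q+Z)/(1+w)-Q\}=0$. Thus $w_1=\Gamma Z$. Let $Z^\perp=Z-w_1Q$, so $\Gamma Z^\perp=0$. The equation becomes $\Gamma[\{Z^\perp-(w-w_1)Q\}/(1+w)]=0$, or
\[
w-w_1=\Gamma\Big[\frac w{1+w}\big\{(w-w_1)Q-Z^\perp\big\}\Big].
\]
Collecting terms of equal degree,
\begin{align*}
w_2&=-\Gamma(w_1Z^\perp),\\
w_3&=\Gamma\{w_1w_2Q-(w_2-w_1^2)Z^\perp\},\\
w_4&=\Gamma\{(w_1w_3+w_2^2-w_1^2w_2)Q-(w_3-2w_1w_2+w_1^3)Z^\perp\}.
\end{align*}
Their means involve four integrals, in which each record is integrated with respect to $Q$:
\begin{align*}
\Delta_1&=\int f(e)\Gamma(e,e)^2,&\Delta_3&=\iint f(e)\Gamma(e,e')^2\Gamma(e',e'),\\
\Delta_2&=\iint f(e)\Gamma(e,e')^3,&\Delta_4&=\iiint f(e)\Gamma(e,e')\Gamma(e',e'')^2\Gamma(e'',e).
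\end{align*}
Let $\Delta=\Delta_1-\Delta_2-\Delta_3+\Delta_4$.

\paragraph{Degree two.} We have $Q(fw_2)=Q(fw_1^2)-Z(fw_1)$. Since $\int\Gamma(e,e')^2Q(\mathrm de')=\Gamma(e,e)$, both terms have the Poisson mean $Q(f\,\Gamma(e,e))/n$. Therefore, $\E^*Q(fw_2)=0$.

\paragraph{Degree three.} We have $Q(fw_3)=2Q(fw_1w_2)-Q(fw_1^3)-Z(f(w_2-w_1^2))$. The only partition has a single block, so we replace $Z$ by a unit mass at $e'$, integrate $e'$ with respect to $Q$, and divide by $n^2$. After this replacement, $w_1=\Gamma(\cdot,e')$ and $w_2=\Gamma(w_1^2Q)-\Gamma(e',e')w_1$. The three terms give $2(\Delta_4-\Delta_3)$, $-\Delta_2$, and $2\Delta_1-\Delta_2$. Therefore, $\E^*Q(fw_3)=2\Delta/n^2$.

\paragraph{Degree four.} The partition with a single block contributes $O(\zeta^3)$. The three pairings give the mean that we would get if $Z$ were Gaussian white noise with variance measure $Q/n$. In that case, $w_1$ and $Z^\perp$ are independent, with
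\[
n\,\E\,w_1(e)w_1(e')=\Gamma(e,e'),\qquad n\,\E\,Z^\perp(a)Z^\perp(a')=Q(aa')-Q(a\,\Gamma(a'Q)).
\]
Every term of $w_4$ contains both $w_1$ and $Z^\perp$, so only the terms that are quadratic in each can have a nonzero mean. There are five such terms in $Q(fw_4)$. Substituting $w_2=-\Gamma(w_1Z^\perp)$ and the two covariances gives:
\[
\begin{array}{l|l}
\text{Term}&n^2\times\text{mean}\\\hline
-Q(fw_1\Gamma(w_2Z^\perp))&\Delta_3-\Delta_4\\
Q(fw_2^2)&\Delta_3-\Delta_4\\
-Z^\perp(f\,\Gamma(w_1w_2Q))&\Delta_2-\Delta_4\\
-Z^\perp(f\,\Gamma(w_1^2Z^\perp))&\Delta_3-\Delta_1\\
2Z^\perp(fw_1w_2)&2\Delta_2-2\Delta_1
\end{array}
\]
The right column adds up to $-3\Delta$. By equation~\eqref{eq:Tk},
\begin{equation}
\sum_{k=2}^r\E T_k=-\Delta/n^2+O(\zeta^3)+O(1/n).
\label{eq:Delta}
\end{equation}

\subsubsection{The limit of the bias constant}

Expand each $\Gamma$ as a sum over intervals and use equation~\eqref{eq:Ghist}. Each $\Delta_i$ becomes a sum of integrals over diagrams with cycle rank two. In all four graphs, deleting any one edge leaves the graph connected. By Lemma~\ref{lem:diagram}(a), terms that contain the $O(1)$ part of equation~\eqref{eq:Ghist} are $O(1/h)$. By Lemma~\ref{lem:diagram}(b), so are terms in which a loop joins two different intervals, and terms in which the edges other than loops meet some record at different intervals.

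In the remaining terms, each loop contributes a factor $h^{-1}(1/SD_{\theta_0})[e]/L_0^2$, and all other edges run through a single bin. For example,
\[
h^2\Delta_2=\int(SD_{\theta_0})^{-3}\,S\dens{f/L_0^3}\,S\dens{L_0^{-3}}+O(h).
\]
Bin averages of a bounded function converge to it in $L^1$, $\theta_0\to\lambda$ uniformly, and $f\to\bar\psi$ boundedly in $L^1(Q)$. Writing $X=V[e]/L^2$, we obtain
\begin{align*}
h^2\Delta_1&\to\int\E_\tau(\bar\psi X)\dif\tau,&
h^2\Delta_2&\to\int V(\tau)\,\E_\tau(\bar\psi/L)\,\E_\tau(1/L)\dif\tau,\\
h^2\Delta_3&\to\int\E_\tau\bar\psi\ \E_\tau X\dif\tau,&
h^2\Delta_4&\to\int V(\tau)\,\E_\tau\bar\psi\,\{\E_\tau(1/L)\}^2\dif\tau.
\end{align*}
Hence $-h^2\Delta\to b_2(t)$. With equations~\eqref{eq:master} and~\eqref{eq:Delta}, this completes the proof of Theorem~\ref{thm:main}. \qed

\section{Consequences for household studies}
\label{sec:consequences}

\subsection{The bias constants do not vanish in general}

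If every infection has only one possible infector, both covariances in equations~\eqref{eq:b1} and~\eqref{eq:b2} are zero. This is to be expected, since the estimate is then the ordinary Nelson-Aalen estimate. Call a design \emph{ambiguous} if an infection has two or more possible infectors with positive probability. One example is a household of three in which everyone can contact everyone else, with no latent period and $\iota_i=1$. By a \emph{couple}, we mean a household of two with $C_{12}=1$ and $\iota_i=1$.

\begin{proposition}
\label{prop:nonzero}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] The function $b_1$ is identically zero if and only if $\kappa(p)/y$ is constant within $Q$-almost every record.
\item[(b)] Let each household have a given ambiguous design with probability $\alpha$ and be a couple otherwise. For all but finitely many $\alpha\in[0,1]$, neither $b_1$ nor $b_2$ is identically zero.
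\end{enumerate}
\end{proposition}

\begin{proof}
Equations~\eqref{eq:b1} and~\eqref{eq:b2} define bounded linear functionals of $\psi\in L^2$. As $t$ varies, the functions $\lambda^{-1}\Info^{-1}\ind_{[0,t]}$ span a dense subspace. Thus $b_i$ is identically zero if and only if its functional is zero. At $\psi=\kappa(p)/y$, the first functional equals $Q(\Var_e(\psi)/L)$. This proves (a).

For (b), fix $\psi=\exp(\Lambda)$ and let $\beta_1(\alpha)$ and $\beta_2(\alpha)$ be the values of the functionals. The quantities $Q$, $y$, and $D$ are affine in $\alpha$, the last two are bounded below, and the series~\eqref{eq:kappa} converges for $|1-p|<1$. Hence each $\beta_i$ is analytic on a neighborhood of $[0,1]$, and it suffices to show that $\beta_i'(0)\neq0$.

Let $Q_1$ be the mean measure of the ambiguous design. At $\alpha=0$, all records have length one, $y=1/\psi$, $p=1$, and $V=\lambda\psi$. Therefore,
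\[
\beta_1'(0)=\kappa(1)\,Q_1(\Var_e(\psi)/L),\qquad\kappa(1)=K(0)-\int_{\mathbb R}K^2>0.
\]
At $\alpha=0$, $\E_\tau$ is a point mass at the record $(\tau)$. Subtract from each argument of the covariance in equation~\eqref{eq:b2} its value at this record. The results are $\bar\psi-\psi(\tau)$ and $\{\bar\psi-\psi(\tau)\}/L+O(\alpha)$, and each has $\E_\tau$-mean $O(\alpha)$. Therefore,
\[
\beta_2'(0)=-Q_1\Big(\sum_{\tau\in e}\frac{\lambda(\tau)\psi(\tau)\{\bar\psi-\psi(\tau)\}^2}{L^3}\Big).
\]
Since $\psi$ is strictly increasing and the intervals in a record are almost surely distinct, $\beta_1'(0)>0>\beta_2'(0)$.
\end{proof}

Both $b_i$ are continuous in $t$. In case (b), each threshold in Corollary~\ref{cor:thresholds} is therefore exact on a nonempty open set of ages.

\subsection{Removing the bias}

The generalized jackknife (Quenouille, 1956; Schucany et al., 1971) removes any fixed number of terms from the bias. Fix an integer $q$, and discard fewer than $q!$ households so that $q!$ divides $n$. For $j=1,\ldots,q$, divide the households into $j$ equal groups. Calculate the estimate of Theorem~\ref{thm:main} in each group with the same bandwidth $h$, and let $\widetilde\Lambda_j(t)$ be the average over groups.

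\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, suppose $h=o(n^{-1/4})$ and $q\gamma>1/2$. For either smoother, $\sum_{j=1}^q(-1)^{j-1}\binom qj\widetilde\Lambda_j(t)$ is efficient.
\end{corollary}

\begin{proof}
Apply equation~\eqref{eq:master} in each group with a common, sufficiently large $r$. The kernels and weights depend on $h$ but not on the sample size. By Lemma~\ref{lem:tree}(c),
\[
\widetilde\Lambda_j(t)=\Lambda(t)+\bar U_n+\sum_{m=1}^{r-1}c_m\,(j\zeta)^m+o_p(n^{-1/2}),
\]
where the $c_m$ are bounded and do not depend on $j$. The sum $\sum_{j=1}^q(-1)^{j-1}\binom qj j^m$ is one for $m=0$ and zero for $0<m<q$. The remaining bias is $O(\zeta^q)=o(n^{-1/2})$.
\end{proof}

\subsection{Confidence intervals}

Kenah (2013) estimated the variance of $\widetilde\Lambda(t)$ by conditioning on the transmission network, and the same formula is part of the variance estimate for the baseline cumulative hazard in Kenah (2015). With $g_n=\ind_{[0,t]}/y_n$, it is given by
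\[
n\widetilde\sigma^2(t)=2Q_n\Big(\frac{(g_n^2\widetilde\lambda)[e]}{\widetilde\lambda[e]}\Big)-Q_n\Big(\Big\{\frac{(g_n\widetilde\lambda)[e]}{\widetilde\lambda[e]}\Big\}^2\Big).
\]
Kenah (2013) pointed out that this treats the shares as known, which could matter in small samples. The omitted variance also persists in large samples. It can be recovered by inverting the observed information on a coarse grid.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, $n\widetilde\sigma^2(t)$ converges in probability to $\sigma^2(t)-Q((\bar\psi-\bar g)^2)$. This is strictly less than $\sigma^2(t)$ if, with positive probability, some record has at least two intervals and one of them is at most $t$. If $d\to\infty$ and $d=o(n^{1/2})$, then
\[
\widehat\sigma^2(t)=\sup_u\Big\{2\int_0^tu-Q_n\big((u[e]/\widetilde\lambda[e])^2\big)\Big\},
\]
with $u$ ranging over step functions on $d$ equal bins, converges in probability to $\sigma^2(t)$.
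\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(a) and the law of large numbers, $n\widetilde\sigma^2(t)\to2Q(\overline{g^2})-Q(\bar g^2)$. We have $\sigma^2(t)=Q(\bar\psi^2)$ and
\[
Q(\bar\psi\bar g)=\int\lambda g\,\Info\phi=\int g^2\lambda y=Q(\overline{g^2}),
\]
which gives the stated limit. It also gives $Q((\bar\psi-\bar g)\bar g)=Q(\Var_e(g))$. Since $y$ is strictly decreasing, this is positive under the stated condition, so $Q((\bar\psi-\bar g)^2)>0$.

In an orthonormal basis of the step functions, the matrix of the quadratic form $Z((u[e]/L)^2)$ has expected squared Frobenius norm $O(d^2/n)$. Replacing $L$ by $\widetilde\lambda[e]$ changes $Q_n((u[e]/L)^2)$ by a factor $1+o_p(1)$. By equation~\eqref{eq:coercive}, the quadratic form in $\widehat\sigma^2(t)$ is $(1+o_p(1))\int u\,\Info u$, uniformly in $u$. The step functions become dense in $L^2$, and the supremum of $2\int_0^tu-\int u\,\Info u$ over $L^2$ is $\sigma^2(t)$.
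\end{proof}

For an efficient estimate, Wald intervals with standard error $\widehat\sigma(t)/\sqrt n$ therefore have the nominal asymptotic coverage. Under the stated condition, those with standard error $\widetilde\sigma(t)$ cover too rarely.

\section{Discussion}
\label{sec:discussion}

These results have several limitations:
\begin{enumerate}
\item We assumed independent households with one primary case each and exactly observed transition times. The proofs do not cover a single epidemic on a large network, mass-action models, or data recorded by the day.
\item We treated two nonnegative smoothers, weighted by the risk set, with nonrandom bandwidths. The simulations of Kenah (2013) used cross-validated smoothing splines, which are not covered. For the kernel, we have not ruled out other fixed points far from the true hazard.
\item We required $nh$ to grow at least as a power of $n$. The condition $h=o(n^{-1/4})$ controls the approximation error, and we have not shown that it is necessary.
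\item The results are asymptotic and pointwise in $t$. We have not studied the size of the bias in small samples.
\end{enumerate}

Within this setting, the answer to our question is explained by equation~\eqref{eq:T2}. An infection raises the hazard estimate at its own candidate intervals, which increases the shares at ages where few pairs are at risk. This is the mechanism behind the degeneracy that Kenah observed. But the hazard estimate is also noisiest at those ages, and a share is a concave function of its own hazard value, so noise works in the opposite direction. The first effect is governed by $G(\tau,\tau)$ and the second by an integral of $G(\tau,\sigma)^2$. A histogram is a projection, which makes the two effects equal to leading order. For a kernel, their difference is measured by $\kappa(p)$.

When the target is the cumulative hazard, this gives a reason to prefer the cruder smoother. With a histogram, the algorithm maximizes a concave likelihood, and the estimate is efficient for any number of bins that grows faster than $n^{1/4}$ and more slowly than $n^{3/4}$.

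\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Cattaneo, M. D. and M. Jansson (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. \emph{Econometrica} 86, 955--995.

Cordeiro, G. M. and P. McCullagh (1991). Bias correction in generalized linear models. \emph{J. R. Statist. Soc. B} 53, 629--643.

Duverger, M. and J. Rousseau (2026). The Bernstein-von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

Kenah, E. (2011). Contact intervals, survival analysis of epidemic data, and estimation of $R_0$. \emph{Biostatistics} 12, 548--566.

Kenah, E. (2013). Non-parametric survival analysis of infectious disease data. \emph{J. R. Statist. Soc. B} 75, 277--303. We follow the 2011 preprint, \emph{Nonparametric survival analysis of epidemic data}, arXiv:1104.4338.

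Kenah, E. (2015). Semiparametric relative-risk regression for infectious disease transmission data. \emph{J. Am. Statist. Ass.} 110, 313--325. We follow the preprint, arXiv:1210.4630.

Lin, L., F. Su, W. Mou, P. Ding, and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Peccati, G. and M. S. Taqqu (2011). \emph{Wiener Chaos: Moments, Cumulants and Diagrams}. Milan: Springer.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

Quenouille, M. H. (1956). Notes on bias in estimation. \emph{Biometrika} 43, 353--360.

Schucany, W. R., H. L. Gray, and D. B. Owen (1971). On bias reduction in estimation. \emph{J. Am. Statist. Ass.} 66, 524--533.

Silverman, B. W., M. C. Jones, J. D. Wilson, and D. W. Nychka (1990). A smoothed EM approach to indirect estimation problems, with particular reference to stereology and emission tomography. \emph{J. R. Statist. Soc. B} 52, 271--324.

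van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge: Cambridge University Press.

Vardi, Y., L. A. Shepp, and L. Kaufman (1985). A statistical model for positron emission tomography. \emph{J. Am. Statist. Ass.} 80, 8--20.

Wallinga, J. and P. Teunis (2004). Different epidemic curves for severe acute respiratory syndrome reveal similar impacts of control measures. \emph{Am. J. Epidemiol.} 160, 509--516.

\endgroup

\appendix
\section{Candidate intervals and the information operator}
\label{app:info}

In this appendix, we prove Lemma~\ref{lem:info}.

\paragraph{Part (a).} Condition on the design and fix a possible transmission tree. Let $x$ be the vector of contact intervals along its edges. For infected $i$ and $j$, $t_j-t_i-\varepsilon_i$ is an affine function of $x$ whose linear part is the signed indicator of the tree path from $i$ to $j$. On the box where each coordinate is at most the infectious period of the corresponding infector, $x$ has the sub-probability density $\prod_j\lambda(x_j)\exp(-\int\lambda Y)$. This is bounded and Lipschitz, uniformly in the design, because $\int\lambda Y$ is a bounded sum of terms $\Lambda(\iota_i\wedge(t_j-t_i-\varepsilon_i)^+)$.

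Distinct candidate intervals belong to distinct unordered pairs of persons. Their linear parts are nonzero and have different supports, so they are linearly independent. Only finitely many trees and linear parts can occur, which proves (a).

\paragraph{Part (b).} A susceptible person whose infectious contacts have the list of infectiousness ages $e$ is infected at rate $\lambda[e]$. Taking compensators gives $Q(u[e]/L)=\int uy$, so $\dens{1/L}=y$. By (A1) and (A2), there is a positive probability that person $1$ has a contact, stays infectious until age $1$, and infects no one. Hence $y(1)>0$, and the first secondary infections alone give records of length one a density bounded below on $[0,1]$. Each of these infections removes a pair from the risk set, so $y$ is strictly decreasing. A jump of $Y$ at a given $\tau\in(0,1)$ requires an infectious period or a candidate interval equal to $\tau$, which has probability zero. Continuity at the endpoints follows from the definition of $Y$.

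\paragraph{Part (c).} In $Q(u[e]u'[e]/L^2)$, the terms that use the same interval twice give $\int Duu'$. By (a), the other terms have a bounded kernel. Since $\lambda(\tau)\leq L$ for $\tau\in e$, we have $\lambda D\leq y$. By the Cauchy-Schwarz inequality, $u[e]^2\leq L\,(u^2/\lambda)[e]$, which gives the upper bound in equation~\eqref{eq:coercive}. Keeping only the records of length one gives both lower bounds.

\paragraph{Part (d).} Let $F$ be smooth with compact support in $(0,1)$, and let $u$ be bounded. The integral $\int F'Ju$ is an average over designs of a bounded number of terms
\[
\int F'(\tau(x))\,u(\sigma(x))\,w(x)\dif x.
\]
Here $\tau(x)$ and $\sigma(x)$ are two candidate intervals in one record, and $w$ is the density of $x$ times $L^{-2}$ times the indicator that both are candidates. The set of possible infectors changes only across a bounded number of hyperplanes. Along any line, $w$ is therefore piecewise Lipschitz with uniformly bounded total variation.

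Choose a direction in which $\tau(x)$ increases at unit rate and $\sigma(x)$ is constant. Integration by parts in this direction gives $|\int F'Ju|\leq C\|F\|\,\|u\|$, so $Ju$ has a version of bounded variation. The same argument without $u$ applies to $D$. Finally, $\phi\in L^2$ by equation~\eqref{eq:coercive}, so $J\phi$ is bounded. The identity $\phi=(\ind_{[0,t]}-J\phi)/D$ shows first that $\phi$ is bounded and then that it has bounded variation. \qed

\section{Moments of tree integrals}
\label{app:trees}

\begin{proof}[Proof of Lemma~\ref{lem:diagram}]
For (a), choose a spanning tree and bound the $\ell$ other kernels by $C/h$. Root the tree at the vertex with the fixed age or the factor $|u|$, if there is one. Integrating out a leaf costs a factor of at most $C$, because its variable has a bounded density and its kernel is admissible. Repeat until only the root remains, and then integrate the root if it carries a measure.

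For (b), the split graph has cycle rank $\ell-1$. Bound the kernels outside one of its spanning trees by $C/h$. Integrate out leaves other than the two halves of the split vertex until only the path between the halves remains. This path involves one variable from each half. Bound their joint distribution by a multiple of Lebesgue measure and integrate along the path.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Write $Z=n^{-1}\sum_i(\xi_i-Q)$, where $i$ runs over households. The mean of a product with $k'$ $Z$-vertices is a sum over partitions of these vertices, where each block consists of the vertices assigned to one household. Partitions with a singleton contribute zero. A partition with $b\leq k'/2$ blocks has the coefficient $n(n-1)\cdots(n-b+1)/n^{k'}$, and a block of size $j$ carries the signed measure $\E(\xi-Q)^{\otimes j}$. By Lemma~\ref{lem:info}(a), each interval has a bounded density under the total variation of this measure. Merging each block into a single vertex therefore gives a diagram whenever the merged graph is connected.

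If the original graph is a tree, the diagram has cycle rank $k'-b$, so its value is $O(h^{b-k'})$ and the partition contributes $O(\zeta^{k'-b})$. For (a), apply this to $2q$ copies of the tree joined at their common fixed age. For (c), take $k'=k$ and expand the coefficient in powers $n^{-m}$ with $k-b\leq m<k$. The last assertion of (c) follows from the last assertion of Lemma~\ref{lem:diagram}(a).

For (b), take two disjoint copies of the tree. A partition that links them gives a diagram with cycle rank $2k-b-1$, so it contributes $O(h\zeta^{2k-b})=O(\zeta^{k-1}/n)$. The other partitions also occur in $(\E T)^2$, with coefficients that differ by a factor $1+O(1/n)$. They contribute $O(\zeta^k/n)$ to the variance.

For (d), expand $\E(\xi-Q)^{\otimes j}$. The part of $\E\,\xi^{\otimes j}$ in which all $j$ records belong to the same infection is $Q$ placed on the diagonal. In every other part, the records fall into two nonempty groups that either are independent or belong to different infections in one household. By Lemma~\ref{lem:info}(a), intervals from different groups have a bounded joint density. Splitting the block into these groups leaves a quotient of the original tree, which is connected. By Lemma~\ref{lem:diagram}(b), all terms with such a block contribute $O(h\zeta^{k-b})=O(1/n)$. In the remaining terms, replacing the coefficient by $n^{b-k}$ costs $O(\zeta/n)$ and gives $\E^*T$.
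\end{proof}

\end{document}
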